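\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Detectability transitions in signed networks from the mean characteristic polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the formulas of Morrison and Gabbay for the noise band, the signal eigenvalues, and the transition boundaries of a signed stochastic block model with two communities. A single orthogonal expansion shows that, away from the band, the characteristic polynomial of the noise has bounded relative variance. An outlying eigenvalue that fluctuates little must then lie near a root of the mean polynomial, and that root is explicit. The band edge and the outlier location follow from the same inequality, and the semicircle law is a by-product. No earlier result of random matrix theory is used. The formulas are proved for signals of any strength, and for sparse networks whose mean degree grows faster than $\log^4N$.
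\end{abstract}

\maketitle

\section{Introduction}

Each tie of a signed network is either friendly or hostile. When the nodes belong to two groups, the adjacency matrix can carry two signals: a contrast between ingroup and outgroup relations, and an overall leaning toward friendship or hostility. Random tie formation adds a band of noise eigenvalues, which hides either signal if it is too weak.

Morrison and Gabbay \cite{MG} determined when this happens in a signed stochastic block model, extending the unsigned analysis of Nadakuditi and Newman \cite{NN}. For $N$ nodes and average tie variance $\sigma^2$, the band has edges $\pm2\sigma\sqrt N$. A signal of strength $\alpha$ leaves the band at $|\alpha|=\sigma/\sqrt N$, and beyond this point its eigenvalue is $\alpha N+\sigma^2/\alpha$. They derived these formulas by second order perturbation theory, and again by a resolvent calculation in which eigenvector overlaps are replaced by their averages.

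The outlier formula goes back to Refs.~\cite{JKT,FK}, and the transition is of the type studied by Baik, Ben Arous, and P\'ech\'e \cite{BBP}. Rigorous proofs for such models use high traces \cite{FP}, local laws \cite{KY,HLY}, or free probability \cite{BCSvH}. The most direct route we know is the finite rank reduction of Ref.~\cite{BGN}, recently streamlined by Geng, He, Liu, and Zou \cite{GHLZ}. It requires three facts about the noise: the semicircle law, an isotropic version of that law in the signal directions, and the sharp bound on the norm. The last is the hardest. It comes from sums over closed walks whose length grows at least like $\log N$ \cite{FK,LvHY}.

In this paper, we obtain all three facts from the first two moments of the characteristic polynomial. After describing the model (Sec.~\ref{sec:model}) and stating the theorem (Sec.~\ref{sec:theorem}), we show that the mean $x$ of the leading eigenvalue, in rescaled units and with a single signal $\theta$, can stay above $2$ only if
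\begin{equation}
1-\theta\,m(x)\to0,\qquad\text{where } m+1/m=x,\quad 0<m<1.
\label{eq:idea}
\end{equation}
For $\theta=0$ this is impossible, which gives the band edge. For large $\theta$ it says that $x\to\theta+1/\theta$. The rest of the theorem follows by linear algebra and polynomial approximation (Sec.~\ref{sec:calc}). The only probabilistic tool we quote is the Efron--Stein inequality. Short appendices treat vanishing tie density (App.~\ref{app:sparse}) and the expected eigenvalues (App.~\ref{app:mean}).

Several ingredients are borrowed. The link between characteristic and matching polynomials is due to Godsil and Gutman \cite{GG}, and our bound on ratios of matching polynomials is the induction of Heilmann and Lieb \cite{HL}. Marcus, Spielman, and Srivastava \cite{MSS} used these to bound the leading eigenvalue of at least one signing of a graph. Closest to our method is the work of Bordenave, Chafa\"i, and Garc\'ia-Zelada \cite{BCG}, building on Ref.~\cite{BZ}. They find the spectral radius of a nonsymmetric matrix from a second moment bound on its characteristic polynomial and a central limit theorem for traces. Fran\c{c}ois and Garc\'ia-Zelada \cite{FG} carried this over to Gaussian elliptic and Hermitian matrices by means of Hermite asymptotics; see also Ref.~\cite{Kosters} for second moments in the Wigner case. Mohanty and Rajaraman \cite{MR} combine second moments with Jensen's formula to bound eigenvalues up to constant factors. To our knowledge, two steps here are new: the use of a centered cycle expansion to bound the second moment, and the use of eigenvalue concentration in place of a limit theorem for the polynomial.

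We then recover the transition curves (Sec.~\ref{sec:boundaries}), note a consequence for structural balance dynamics (Sec.~\ref{sec:dynamics}), and discuss the scope of the argument (Sec.~\ref{sec:discussion}).

\section{Generating and decomposing the network}
\label{sec:model}

\subsection{Stochastic block model}

The $N$ nodes form two groups of size $N/2$. The adjacency matrix $A$ is symmetric, and its entries $A_{ij}$ with $i\le j$ are independent. If $i$ and $j$ are in the same group, including the case $i=j$, then $A_{ij}$ equals $1$, $-1$, or $0$ with probabilities $d_{in}p_{in}^+$, $d_{in}p_{in}^-$, and $1-d_{in}$, where $p_{in}^++p_{in}^-=1$. Ties between the groups are drawn in the same way with parameters $d_{out}$ and $p_{out}^\pm$. All parameters may depend on $N$. The mean tie values are $\av{A_{in}}=d_{in}(2p_{in}^+-1)$ and $\av{A_{out}}=d_{out}(2p_{out}^+-1)$, where angle brackets denote expectation. As in Ref.~\cite{MG}, we set
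\begin{equation}
\mu=\frac{\av{A_{in}}+\av{A_{out}}}2,\quad
\nu=\frac{\av{A_{in}}-\av{A_{out}}}2,\quad
d=\frac{d_{in}+d_{out}}2,\quad
\sigma^2=d-\mu^2-\nu^2 .
\label{eq:params}
\end{equation}
Thus $\sigma^2$ is the average of the ingroup and outgroup tie variances.

\subsection{Signal and noise matrices}

The homogeneous vector $u_H$ has all entries equal to $1/\sqrt N$. The contrast vector $u_C$ equals $1/\sqrt N$ on the first group and $-1/\sqrt N$ on the second. With $X=A-\av A$, we have
\begin{equation}
A=\mu N\,u_Hu_H^T+\nu N\,u_Cu_C^T+X .
\end{equation}
The rescaled noise $W=X/(\sigma\sqrt N)$ is real and symmetric, with independent centered entries for $i\le j$. Its variances $s_{ij}=\av{W_{ij}^2}$ and its entries satisfy
\begin{equation}
\sum_j s_{ij}=1,\qquad s_{ij}\le\frac2N,\qquad |W_{ij}|\le K,
\label{eq:noise}
\end{equation}
with $K=2/(\sigma\sqrt N)$. We use no other property of $W$.

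\section{Detectability of the two signals}
\label{sec:theorem}

We list eigenvalues in decreasing order and write $\|\cdot\|$ for the operator norm. Limits are taken as $N\to\infty$, and random quantities converge in probability unless we say otherwise. The semicircle law is $\rho(dy)=(2\pi)^{-1}\sqrt{4-y^2}\,dy$ on $[-2,2]$.

\begin{theorem}
Assume that $N\sigma^2/\log^4N\to\infty$, and put $\gamma=2\sigma\sqrt N$. Let $\alpha_1\ge\alpha_2$ be the numbers $\mu,\nu$ in decreasing order, let $u_1,u_2$ be the corresponding vectors among $u_H,u_C$, and let $k\in\{1,2\}$.
\begin{enumerate}
\item[(i)] The empirical spectral distributions of $X/(\sigma\sqrt N)$ and $A/(\sigma\sqrt N)$ converge to $\rho$. Moreover, $\|X\|/\gamma\to1$ and $\lambda_3(A)/\gamma\to1$.
\item[(ii)] If $\limsup\alpha_k\sqrt N/\sigma\le1$, then $\lambda_k(A)/\gamma\to1$.
\item[(iii)] If $\liminf\alpha_k\sqrt N/\sigma>1$, then $\lambda_k(A)$ separates from the band:
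\begin{equation}
\lambda_k(A)=\alpha_kN+(1+o(1))\frac{\sigma^2}{\alpha_k}+\zeta_k,\qquad\av{\zeta_k^2}\le8\sigma^2 .
\label{eq:outlier}
\end{equation}
\item[(iv)] If in (iii) also $N|\mu-\nu|/\alpha_k\to\infty$, then Eq.~\eqref{eq:outlier} holds with $\zeta_k=u_k^TXu_k$ and with $o(1)$ tending to zero in $L^1$. This $\zeta_k$ has mean zero and variance $2\sigma^2(1+O(1/N))$. In particular,
\begin{equation}
\av{\lambda_k(A)}=\alpha_kN+(1+o(1))\frac{\sigma^2}{\alpha_k}.
\label{eq:meanoutlier}
\end{equation}
\end{enumerate}
\end{theorem}

The matrix $-A$ comes from the same model with $\mu$ and $\nu$ negated, so the theorem also describes the lower end of the spectrum. Taking $\alpha_k=\nu$ gives the contrast eigenvalue $\lambda_C$ of Ref.~\cite{MG}, and taking $\alpha_k=\mu$ gives the homogeneous eigenvalue $\lambda_H$.

For fixed tie probabilities, the density assumption only says that $\sigma>0$, and the extra condition in (iv) only says that $\mu\ne\nu$. When $\mu=\nu$, the two outliers cannot be labeled separately, and Eq.~\eqref{eq:meanoutlier} holds for their average (App.~\ref{app:mean}).

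\section{Calculation of the spectrum}
\label{sec:calc}

In this section, $W$ is any real symmetric matrix with independent centered entries for $i\le j$ that satisfies Eq.~\eqref{eq:noise}. For complex $z$ with $|z|>2$, let $m=m(z)$ be the root of $m+1/m=z$ with $|m|<1$. In the first three subsections we fix $0<r<1$ and assume that $|z|\ge r+1/r$. Since $|z|\le|m|+1/|m|$, we then have $|m|\le r$.

\subsection{Cycle expansion setup}

For $S\subseteq V=\{1,\dots,N\}$, let $W_S$ be the principal submatrix on $S$, and put $P_S=\av{\det(z-W_S)}$, with $P_\emptyset=1$ and $P=P_V$. In the Leibniz formula for this determinant, a permutation contributes one factor for each of its cycles. With signs included, the factor is $z-W_{ii}$ for a fixed point, $-W_{ij}^2$ for a transposition, and $-W_{i_1i_2}\cdots W_{i_\ell i_1}$ for a cycle of length $\ell\ge3$. The factors of one permutation are independent, with means $z$, $-s_{ij}$, and $0$. Sorting by the cycle that contains a given $i\in S$, we find
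\begin{equation}
P_S=zP_{S-i}-\sum_{j\in S-i}s_{ij}P_{S-i-j}.
\label{eq:recursion}
\end{equation}

Next we write each factor as its mean plus a centered part, multiply out, and combine the two orientations of each long cycle. The result is
\begin{equation}
\det(z-W)=\sum_\Gamma P_{V\setminus\Gamma}\prod_{c\in\Gamma}\xi_c,
\qquad
\xi_c=\begin{cases}
-W_{ii},&c=(i),\\
s_{ij}-W_{ij}^2,&c=(i\,j),\\
-2W_{i_1i_2}\cdots W_{i_\ell i_1},&c=(i_1\cdots i_\ell),\ \ell\ge3 .
\end{cases}
\label{eq:expansion}
\end{equation}
Here $\Gamma$ runs over all collections, possibly empty, of node-disjoint unoriented cycles, and $V\setminus\Gamma$ is the set of nodes that they miss.

\subsection{First moment}

We claim that every $P_S$ is nonzero and that the ratios $g_{S,i}=P_{S-i}/P_S$ obey
\begin{equation}
|g_{S,i}|\le r .
\label{eq:ratio}
\end{equation}
Indeed, if this holds for smaller sets, then Eq.~\eqref{eq:recursion} gives
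\begin{equation}
\frac{P_S}{P_{S-i}}=z-\sum_{j\in S-i}s_{ij}\,g_{S-i,j},
\label{eq:cavity}
\end{equation}
and the right side has modulus at least $|z|-r\ge1/r$.

Comparing Eq.~\eqref{eq:cavity} with $1/m=z-m$ yields
\[
g_{S,i}-m=g_{S,i}\,m\Big(\sum_{j\in S-i}s_{ij}\,g_{S-i,j}-m\Big).
\]
Let $\varepsilon_n$ be the largest value of $|g_{S,i}-m|$ when $S-i$ omits $n$ nodes, with $\varepsilon_{N+1}=0$. The omitted nodes carry total weight at most $2n/N$, so $\varepsilon_n\le r^2(\varepsilon_{n+1}+2n/N)$. Hence
\begin{equation}
|g_{V,i}-m|\le\varepsilon_1\le\frac2N\sum_{n\ge1}nr^{2n}=O(1/N).
\label{eq:gm}
\end{equation}

We now add one signal, with a fixed strength $\theta\ge0$ and a deterministic unit vector $u$. Writing $G(z)=(z-W)^{-1}$ where it exists, we have
\begin{equation}
\det(z-W-\theta uu^T)=\det(z-W)-\theta\,u^T\!\adj(z-W)\,u=\det(z-W)\,\big[1-\theta\,u^TG(z)u\big].
\label{eq:detlemma}
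\end{equation}
The off-diagonal entries of the adjugate have mean zero, because every term of the $(i,j)$ entry contains a path from $i$ to $j$ whose ties occur only once in that term. The diagonal entries have means $P_{V-i}$. Equation~\eqref{eq:gm} therefore gives, uniformly in $z$ and $u$,
\begin{equation}
\frac{\av{\det(z-W-\theta uu^T)}}{P(z)}=1-\theta\,m(z)+O(1/N).
\label{eq:first}
\end{equation}

\subsection{Second moment}

The terms of Eq.~\eqref{eq:expansion} are orthogonal. Up to a constant, each is a product of independent centered factors, one for each tie or self-tie used by $\Gamma$, and different collections use different sets of ties. By Eq.~\eqref{eq:ratio}, $|P_{V\setminus\Gamma}/P|\le\prod_{c\in\Gamma}r^{|c|}$, where $|c|$ is the number of nodes of $c$. Dropping the requirement that the cycles be disjoint, we get
\[
\Big\langle\Big|\frac{\det(z-W)}{P(z)}\Big|^2\Big\rangle
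\le\prod_c\Big(1+r^{2|c|}\av{\xi_c^2}\Big)
\le\exp\Big(\sum_cr^{2|c|}\av{\xi_c^2}\Big).
\]
The sum of $\av{\xi_c^2}$ over cycles of length one is $\sum_is_{ii}\le2$. For length two it is at most $\sum_{i<j}\av{W_{ij}^4}\le NK^2$. For length $\ell\ge3$ it is at most
\[
\frac4{2\ell}\sum_{i_1,\dots,i_\ell}s_{i_1i_2}\cdots s_{i_\ell i_1}\le\frac4\ell\le2,
\]
as we see by bounding the last factor by $2/N$ and summing the others in turn. Thus
\begin{equation}
\Big\langle\Big|\frac{\det(z-W)}{P(z)}\Big|^2\Big\rangle\le\exp\Big(NK^2+\frac2{1-r^2}\Big).
\label{eq:second}
\end{equation}

\subsection{Leading eigenvalue}

Let $\lambda=\lambda_1(W+\theta uu^T)$, with unit eigenvector $v$. We first recall the standard bound on its variance. The Efron--Stein inequality \cite[Theorem~3.1]{BLM} states that a square integrable function $f$ of independent variables has $\Var f\le\sum_e\av{(f-f_e)_+^2}$, where $f_e$ is obtained by redrawing variable $e$ independently. Using $v$ as a trial vector shows that redrawing $W_{ij}$ lowers $\lambda$ by at most $4K|v_iv_j|$. Hence
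\begin{equation}
\Var\lambda\le16K^2 .
\label{eq:variance}
\end{equation}

\begin{proposition}
If $K\log^2N\to0$, then $\limsup\av{\lambda_1(W)}\le2$. Moreover, for each fixed $\theta>2$ and any deterministic unit vectors $u$, we have $\av{\lambda_1(W+\theta uu^T)}\to\theta+1/\theta$.
\end{proposition}

\begin{proof}
We assume that $NK^2$ is bounded, as it is for fixed tie probabilities. Appendix~\ref{app:sparse} reduces the general case to this one.

Fix $\theta\ge0$ and $\delta>0$, and suppose that $x=\av\lambda\ge2+2\delta$. Choose $r$ so that $r+1/r=2+\delta$. The function
\[
H(w)=(1-w^2)\,\frac{\det(z-W-\theta uu^T)}{P(z)},\qquad z=x+\delta w,
\]
is analytic on $|w|\le1$. On the unit circle, $|1-w^2|=2|\mathrm{Im}\,w|$ and $\|G(z)\|\le1/(\delta|\mathrm{Im}\,w|)$. By Eq.~\eqref{eq:detlemma}, it follows that $|H|\le2(1+\theta/\delta)\,|\det(z-W)/P(z)|$ there. So Eq.~\eqref{eq:second} bounds $\av{|H|^2}$ on the circle by a constant that does not depend on $N$ or $x$.

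Put $w_0=(\lambda-x)/\delta$. Then
\begin{equation}
|H(0)|\le|w_0|\,\frac1{2\pi}\int_0^{2\pi}|H(e^{i\varphi})|\,d\varphi .
\label{eq:zero}
\end{equation}
For $|w_0|\ge1$, this follows from the mean value property. For $|w_0|<1$, we have $H(w_0)=0$, and we apply the mean value property to $H(w)(1-w_0w)/(w-w_0)$, which is analytic and has the same modulus as $H$ on the circle.

Now take expectations in Eq.~\eqref{eq:zero}. By the Cauchy--Schwarz inequality and Eq.~\eqref{eq:variance}, we get $|\av{H(0)}|=O(K)$. Equation~\eqref{eq:first} turns this into
\begin{equation}
|1-\theta\,m(x)|=O(K)+O(1/N)\to0,
\label{eq:key}
\end{equation}
which is Eq.~\eqref{eq:idea}. For $\theta=0$ the left side equals one, so $x<2+2\delta$ for all large $N$. For $\theta>2$, we have $x\ge\av{u^T(W+\theta uu^T)u}=\theta$, so we may take $\delta=(\theta-2)/2$. Then $m(x)\to1/\theta$, and $x=m+1/m\to\theta+1/\theta$.
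\end{proof}

\subsection{Noise band}

From now on we assume that $K\log^2N\to0$, which is the density assumption of the theorem. Applying the proposition and Eq.~\eqref{eq:variance} to $W$ and $-W$ shows that $(\|W\|-2)_+\to0$ in $L^2$.

The shape of the band can be read off from the outlier. Fix $x>3$ and take $\theta=1/m(x)>2$. Then $\lambda=\lambda_1(W+\theta uu^T)\to x$. With probability tending to one, $\lambda$ is not an eigenvalue of $W$, so Eq.~\eqref{eq:detlemma} gives $u^TG(\lambda)u=1/\theta$. Since $\|G(\lambda)-G(x)\|\to0$, we obtain
\[
u^TG(x)u\to m(x)=\int\frac{\rho(dy)}{x-y},
\]
where the equality is an elementary integral. The functions $y\mapsto1/(x-y)$ with $x>3$ span a dense subspace of $C[-3,3]$, because expanding at $x=\infty$ puts every polynomial in their closed span. By approximation and polarization, for every continuous $h$ and all deterministic unit vectors $u,u'$,
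\begin{equation}
u^Th(W)u'-(u^Tu')\int h\,d\rho\to0 .
\label{eq:isotropic}
\end{equation}
This holds along any sequence of vectors, so for bounded $h$ it holds in $L^1$ uniformly over the vectors. Averaging over the coordinate vectors gives $N^{-1}\Tr h(W)\to\int h\,d\rho$, which is the semicircle law. In particular, $\|W\|\to2$ in $L^2$.

\subsection{Two signals}
\label{sec:two}

Let $\theta_k=\alpha_k\sqrt N/\sigma$ and $\Theta=\diag(\theta_1,\theta_2)$, and let $U$ have columns $u_1,u_2$. Then
\[
M=\frac A{\sigma\sqrt N}=W+U\Theta U^T .
\]
We compare $M$ with the $2\times2$ matrix $B=U^TMU=\Theta+\Delta$, where $\Delta=U^TWU$. Each entry of $\Delta$ is centered with variance at most $2/N$. So the eigenvalues $b_1\ge b_2$ of $B$ satisfy
\begin{equation}
|b_k-\theta_k|\le\|\Delta\|,\qquad\av{\|\Delta\|^2}\le8/N .
\label{eq:Delta}
\end{equation}

Fix $t_0>1$, and let $x=t+1/t$ with $t\ge t_0$, so that $m(x)=1/t$. Fix $L$ with $2<L<t_0+1/t_0$. We work on the event $\|W\|\le L$, whose probability tends to one. On this event $G=G(x)$ and $R=U^TGU$ are positive definite. Write
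\[
\frac1{x-y}=\frac1x+\frac y{x^2}+\frac{h_x(y)}{x^3},\qquad h_x(y)=\frac{y^2}{1-y/x}.
\]
The functions $h_x$ form a precompact family in $C[-L,L]$, so Eq.~\eqref{eq:isotropic} applies to them uniformly. Using $\Delta\to0$, we find, uniformly in $t\ge t_0$,
\begin{equation}
R=\frac It+\frac\Delta{t^2}+o(t^{-3}),\qquad\text{and hence}\qquad\Theta-R^{-1}=B-tI+o(1/t).
\label{eq:R}
\end{equation}

The number of eigenvalues of $M$ above $x$ equals the number of positive eigenvalues of $\Theta-R^{-1}$. To see this, note that $M-x$ is congruent to $G^{1/2}U\Theta U^TG^{1/2}-I$. The first term has the same nonzero eigenvalues as $R^{1/2}\Theta R^{1/2}$, and $R^{1/2}\Theta R^{1/2}-I$ is congruent to $\Theta-R^{-1}$.

It follows that $\lambda_3(M)\le t_0+1/t_0$. By Eq.~\eqref{eq:R}, there is also a positive random $\epsilon\to0$ such that, for $k=1,2$ and all $t\ge t_0$,
\begin{equation}
\begin{aligned}
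b_k>t+\epsilon/t\quad&\Longrightarrow\quad\lambda_k(M)>t+1/t,\\
b_k\le t-\epsilon/t\quad&\Longrightarrow\quad\lambda_k(M)\le t+1/t .
\end{aligned}
\label{eq:count}
\end{equation}

Since $M-W$ has rank at most two, interlacing shows that $M$ also obeys the semicircle law. Therefore $\lambda_3(M)\ge2-o(1)$. As $t_0>1$ is arbitrary, this proves (i). Part (ii) follows from the second line of Eq.~\eqref{eq:count} with $t=t_0$.

For (iii), choose $1<t_0<\liminf\theta_k$ and insert $t=b_k\mp2\epsilon/b_k$ in the two lines of Eq.~\eqref{eq:count}. The function $t+1/t$ has slope at most one, so $|\lambda_k(M)-b_k-1/b_k|\le2\epsilon/b_k$ with probability tending to one. Thus
\begin{equation}
\lambda_k(M)=b_k+\frac{1+o(1)}{\theta_k},
\label{eq:fine}
\end{equation}
however large $\theta_k$ may be. Multiplying by $\sigma\sqrt N$ and using Eq.~\eqref{eq:Delta} gives Eq.~\eqref{eq:outlier}, with $\zeta_k=\sigma\sqrt N(b_k-\theta_k)$. Part (iv) comes from taking expectations in Eq.~\eqref{eq:fine}, a step we justify in App.~\ref{app:mean}.

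\section{Transition boundaries}
\label{sec:boundaries}

By the theorem, the assortative and disassortative transitions are at $\nu=\pm\sigma/\sqrt N$, and the prosocial and antisocial transitions are at $\mu=\pm\sigma/\sqrt N$. To express these through the tie probabilities, put $a=\av{A_{in}}=\mu+\nu$. If $\alpha$ is one of $\mu,\nu$, the other is $a-\alpha$. By Eq.~\eqref{eq:params}, the condition $N\alpha^2=\sigma^2$ becomes $(N+2)\alpha^2-2a\alpha+a^2-d=0$. Its roots are
\begin{equation}
\alpha_\pm=\frac{a\pm\sqrt{(N+2)d-(N+1)a^2}}{N+2}.
\end{equation}
Since $d_{out}(1-2p_{out}^-)=a-2\nu=2\mu-a$, the boundaries are
\begin{equation}
p_{out}^-=\frac12-\frac{a-2\alpha_\pm}{2d_{out}}\quad\text{(detectability)},\qquad
p_{out}^-=\frac12+\frac{a-2\alpha_\pm}{2d_{out}}\quad\text{(sociality)}.
\end{equation}
For fixed $d>a^2$, we have $\alpha_\pm=\pm\sqrt{(d-a^2)/N}+O(1/N)$, which gives the curves of Ref.~\cite{MG}. Their sparse form follows on neglecting $a^2$ against $d$.

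\section{Structural balance dynamics}
\label{sec:dynamics}

The balance model $dY/dt=Y^2$ with $Y(0)=A$ has the solution $Y(t)=A(I-tA)^{-1}$ \cite{Marvel}. Suppose that $\lambda_1(A)$ is positive and simple, with unit eigenvector $v$. Then $Y(t)$ diverges along $vv^T$, so the signs of $v$ determine the final factions.

The overlap of $v$ with the signals follows from the eigenvalues by a known device \cite[Theorem~2.9]{BCSvH}. Let $\phi(\theta)=\theta+1/\theta$ for $\theta\ge1$ and $\phi(\theta)=2$ otherwise. Section~\ref{sec:two} applies to any deterministic diagonal $\Theta$. Passing to subsequences, it gives $\lambda_1(W+U\Theta U^T)=\phi(\lambda_1(\Theta))+o(1)$. For any fixed real $\eta$, using $v$ as a trial vector for $M+\eta\,u_ku_k^T$ then yields
\[
\eta\,(u_k^Tv)^2\le\phi\big(\max\{\theta_k+\eta,\theta_{3-k}\}\big)-\phi(\theta_1)+o(1).
\]
We let $\eta$ tend to zero from either side, noting that $\phi'$ is Lipschitz. If $\limsup\theta_1\le1$, both overlaps tend to zero. If $\liminf\theta_1>1$ and $\liminf(\theta_1-\theta_2)>0$, then
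\begin{equation}
(u_1^Tv)^2=1-\theta_1^{-2}+o(1),\qquad u_2^Tv\to0 .
\end{equation}
In the latter case, orient $v$ so that $u_1^Tv\ge0$. By the Cauchy--Schwarz inequality, the signs of $v$ and $u_1$ then agree on at least a fraction $1-\theta_1^{-2}-o(1)$ of the nodes. These alternatives correspond to the mixed, assortative ($u_1=u_C$), and harmonious ($u_1=u_H$) regimes that Ref.~\cite{MG} found by simulation. We do not determine the exact composition of the factions.

\section{Discussion}
\label{sec:discussion}

The usual proofs first establish the norm and the resolvent of the noise, and then locate the outlier. Here the outlier of a single signal is located first, by the same inequality that bounds the norm, and the resolvent is deduced from it. The determinant is easier to handle than a high trace because its cycles are disjoint, so there are no self-intersecting walks to classify. The constant $2$ arises as the infimum of $r+1/r$. Unequal ingroup and outgroup variances require no extra work, since only Eq.~\eqref{eq:noise} is used.

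Some lower bound on the density is necessary. At fixed positive mean degree, $\gamma$ and $\|\av A\|$ stay bounded, while $\|A\|^2$ is at least the largest degree, which diverges. The power $\log^4N$ is the same as in the sparse example of Ref.~\cite{BCSvH}. It enters only through App.~\ref{app:sparse}, and we do not claim that it is optimal.

\appendix

\section{Sparse networks}
\label{app:sparse}

We remove the assumption that $NK^2$ is bounded from the proof of the proposition. The argument is a routine Lindeberg exchange; see Refs.~\cite{Chatterjee,BvH} for general versions. Let $W'$ have entries $\pm\sqrt{s_{ij}}$ with independent fair signs. It satisfies Eq.~\eqref{eq:noise} with $\sqrt{2/N}$ in place of $K$, so the proposition is already proved for $W'$. It therefore suffices to show that, for large $N$ and every deterministic symmetric $D$,
\begin{equation}
\big|\av{\lambda_1(W+D)}-\av{\lambda_1(W'+D)}\big|\le C(K\log^2N)^{1/3},
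\label{eq:compare}
\end{equation}
where $C$ denotes an absolute constant that may change from line to line.

For symmetric $Y$ and $0<\beta\le1/K$, put $Z=\Tr e^{\beta Y}$ and $\Phi=\beta^{-1}\log Z$. Then $0\le\Phi(Y)-\lambda_1(Y)\le\beta^{-1}\log N$. Fix a tie $e=\{i,j\}$, allowing $i=j$. Let $\partial$ be the derivative in $Y_{ij}=Y_{ji}$, and let $T=(e^{\beta Y})_{ii}+(e^{\beta Y})_{jj}$. For $k,l\in e$ and $0\le\tau\le1$, the Cauchy--Schwarz and Jensen inequalities give $|(e^{\tau\beta Y})_{kl}|\le T^\tau$.

By Duhamel's formula, $\partial^n(e^{\beta Y})_{kl}$ is $\beta^n$ times an average of sums of at most $2^n$ products of such entries. In each product the exponents $\tau$ add up to one, so $|\partial^n(e^{\beta Y})_{kl}|\le(2\beta)^nT$. Also, $\partial Z$ is $\beta$ times the sum of at most two entries $(e^{\beta Y})_{kl}$. Hence $|\partial^nZ|\le(2\beta)^nT$ for $n\ge1$, and $|\partial T|\le4\beta T$. With $q_e=T/Z\le2$, we conclude that
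\begin{equation}
|\partial^3\Phi|\le C\beta^2q_e,\qquad|\partial\log q_e|\le8\beta .
\end{equation}
In particular, $q_e$ changes by at most a constant factor as $Y_{ij}$ ranges over an interval of length $2K$.

Form $W^p$ by taking each tie independently from $W$ with probability $p$, and from $W'$ otherwise. The derivative of $\av{\Phi(W^p+D)}$ in $p$ is the sum over $e$ of the expected change in $\Phi$ when $W'_e$ is replaced by $W_e$. We expand to second order in that entry about zero. The first two moments of $W_e$ and $W'_e$ agree. Both are bounded by $K$, so their third absolute moments are at most $Ks_e$. Therefore
\[
\Big|\frac d{dp}\av{\Phi(W^p+D)}\Big|\le C\beta^2K\Big\langle\sum_es_e\,q_e(W^p+D)\Big\rangle\le2C\beta^2K,
\]
where the last step uses $\sum_js_{ij}=1$. The left side of Eq.~\eqref{eq:compare} is thus at most $\beta^{-1}\log N+2C\beta^2K$. The choice $\beta=(K^{-1}\log N)^{1/3}$ satisfies $\beta K\le1$ for large $N$ and proves Eq.~\eqref{eq:compare}.

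\section{Expected signal eigenvalues}
\label{app:mean}

We prove part (iv), using the notation of Sec.~\ref{sec:two} and writing $\omega=\|W\|$. Split $\mathbb R^N$ into the range of $U$ and its orthogonal complement. The first diagonal block of $M$ is $B$, and the other blocks have norm at most $\omega$. The inequality $2\omega yy'\le(2\omega^2/\theta_k)y^2+(\theta_k/2)y'^2$ shows that, as quadratic forms,
\[
M\le\Big(B+\frac{2\omega^2}{\theta_k}I\Big)\oplus\Big(\omega+\frac{\theta_k}2\Big)I .
\]
Since $b_k\ge\theta_k-\omega$, we have $b_k+2\omega^2/\theta_k\ge\omega+\theta_k/2$. Together with Cauchy interlacing, this gives
\[
0\le\theta_k\big(\lambda_k(M)-b_k\big)\le2\omega^2 .
\]
The right side is uniformly integrable, because $\omega\to2$ in $L^2$. So the $o(1)$ in Eq.~\eqref{eq:fine} tends to zero in $L^1$. If $\mu=\nu$, then $\av{b_1+b_2}=\av{\Tr B}=2\theta_1$, which proves Eq.~\eqref{eq:meanoutlier} for the average of the two outliers.

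Otherwise, let $\kappa=\theta_1-\theta_2>0$. We claim that $|b_k-B_{kk}|\le8\|\Delta\|^2/\kappa$. If $\|\Delta\|\le\kappa/4$, then $B_{11}-B_{22}\ge\kappa/2$, and the formula for the eigenvalues of a $2\times2$ matrix gives $|b_k-B_{kk}|\le B_{12}^2/(B_{11}-B_{22})$. If $\|\Delta\|>\kappa/4$, the bound $|b_k-B_{kk}|\le2\|\Delta\|$ suffices. By Eq.~\eqref{eq:Delta},
\[
\theta_k\av{|b_k-B_{kk}|}\le\frac{64\,\theta_k}{N\kappa}=\frac{64\,\alpha_k}{N|\mu-\nu|}\to0 .
\]
We may therefore replace $b_k$ by $B_{kk}=\theta_k+u_k^TWu_k$ in Eq.~\eqref{eq:fine}. Finally, $u_k^TXu_k$ is a sum of independent centered terms, and its variance is $2\sigma^2-\Var(A_{11})/N$, where $\Var(A_{11})\le2\sigma^2$. This completes the proof of the theorem.

\end{document}
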